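# The Denoising Loss Curve of a Finite Dataset as a Record of Its Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

The least achievable denoising loss, as a function of the Gaussian noise level, is a basic invariant of a data distribution. The MMSE conjecture asserted that this curve determines a scalar distribution up to translation and reflection. It was recently disproved in general and proved for finite support on the line. We treat finitely supported distributions in every dimension and obtain two results. First, two such distributions have the same curve if and only if certain exponential polynomials attached to their atoms have the same factors on average, up to orthogonal maps. Second, the curve determines a dataset up to isometry, among all bounded distributions, unless four of the points on its smallest enclosing sphere lie on a circle. It also determines every distribution on the Boolean cube. The proof evaluates the high-noise derivative series of the loss at roots of unity in an $\ell$-adic field.

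## 1 Introduction

Diffusion models are trained to remove Gaussian noise at many noise levels. At each level, the minimum of the training objective over all denoisers is the minimum mean-square error (MMSE) of the data distribution (Vincent, 2011; Kong et al., 2023). A training set thus defines a curve. The curve is unchanged by rigid motions of the data, and it is natural to ask whether it loses any other information.

Guo et al. (2011) conjectured that it does not when the data are scalar. Lara Benitez (2026) disproved the conjecture, and also proved that a finitely supported scalar law is determined among compactly supported laws. To our knowledge, the question has remained open for finite datasets in every dimension $d\ge2$.

Higher dimension brings a new obstacle. On the line, each order of the high-noise expansion gives one equation and introduces one cumulant. In $\mathbb R^d$ it still gives one equation, but introduces a whole tensor. Recovering the distribution order by order is therefore not possible.

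We use the arithmetic of the whole series instead. Our contributions are the following.

- We characterize all pairs of finite datasets with the same loss curve. The dimension, the sizes and the weights are arbitrary.
- We show that the curve determines the cross-entropy between the noised versions of the dataset at any two noise levels.
- We prove that the curve determines the dataset up to isometry under an explicit general-position condition, and for all binary data. The competing distribution is only assumed to be bounded.

## 2 Notation

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$, independent of the data. The loss curve of a bounded random vector $X$ is
$$\operatorname{mmse}_X(s)=\mathbb E\,\big|X-\mathbb E[X\mid \sqrt s\,X+Z]\big|^2,\qquad s>0 .$$
Appending zero coordinates does not change the curve, so any two distributions can be placed in a common $\mathbb R^d$. A *copy* of $X$ is a random vector distributed as $UX+v$, with $U\in O(d)$ and $v\in\mathbb R^d$. We call $X$ *finite* if its support is finite, and then write $p_a=\mathbb P(X=a)$.

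Let $\mathcal E$ be the ring of finite sums of terms $c\,e^{k\cdot z-\lambda s}$, with $c\in\mathbb C$, $k\in\mathbb R^d$ and $\lambda\in\mathbb R$. We call $(k,\lambda)$ the *exponent* of the term and $k$ its *frequency*. For finite $X$ and an atom $a$, put
$$M_X(z,s)=\sum_b p_b\,e^{b\cdot z-s|b|^2/2},\qquad F_a=M_{X-a}.$$
The same formula defines $M_\nu$ for a finitely supported signed measure $\nu$. For $t,s\ge0$, define
$$C_X(t,s)=\sum_a p_a\,\mathbb E\log F_a(\sqrt t\,Z,s).$$
For $s>0$, the cross-entropy of $X+\sqrt t\,Z/s$ relative to $X+Z/\sqrt s$ equals $-C_X(t,s)$ plus a term that does not depend on $X$.

**Definition.** Finite $X$ and $Y$ are *matched* if there are $f_1,\dots,f_r\in\mathcal E$ with the following property. For every atom $a$ of $X$ or of $Y$, the corresponding function $F_a/p_a$ can be written as a product of factors $f_i(Uz,s)$, where $U\in O(d)$ may vary between factors. For each $i$, the expected number of factors of type $i$ is the same for $a\sim X$ as for $a\sim Y$.

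## 3 Related Works

### 3.1 Previous Works on Identifiability

**Cumulant methods.** Ledoux (2016) expressed the derivatives of the scalar MMSE at $s=0$ through cumulants. He deduced uniqueness among moment-determinate laws with non-negative cumulants. Mansanarez et al. (2023) computed leading coefficients of these expressions and covered further symmetric laws.

**The scalar conjecture.** Lara Benitez (2026) constructed two atomic laws of variance one that have the same curve and are not copies of each other. His positive theorem for finite scalar laws is the closest result to ours. It needs the curve only on an infinite set of noise levels.

**Unlabeled distances.** Boutin and Kemper (2004) showed that the distribution of pairwise distances determines a generic point configuration, but not every configuration. That distribution is not given to us, and our proof does not pass through it.

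### 3.2 Brief Reviews on Three Tools

**I-MMSE formula** (Guo et al., 2005). For finite $X$,
$$-C_X(s,s)=I(X;\sqrt s\,X+Z)=\tfrac12\int_0^s\operatorname{mmse}_X(u)\,du .\tag{1}$$
The first equality is the definition of mutual information written out.

**Embedding theorem** (Cassels, 1976). Let $K$ be a finitely generated field of characteristic zero, and let $\Omega\subset K\setminus\{0\}$ be finite. For infinitely many primes $\ell$ there is an embedding $K\to\mathbb Q_\ell$ that sends every element of $\Omega$ to a unit of $\mathbb Z_\ell$.

**Baker–Brumer theorem** (Brumer, 1967). Let $\beta_1,\dots,\beta_n\in\overline{\mathbb Q}_\ell$ be algebraic over $\mathbb Q$, with $|\beta_i-1|_\ell<1$. If their $\ell$-adic logarithms are linearly independent over $\mathbb Q$, then they are linearly independent over the algebraic numbers.

## 4 Reading the Loss Curve at Roots of Unity

### 4.1 Motivation

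A Gaussian average expands as a series in even derivatives, weighted by Gaussian moments; see Seo et al. (2018, Theorem 1) for a form with remainder. For $C_X$ the series is
$$\hat C_X(t,s)=\sum_a p_a\sum_{j\ge0}\frac{(t/2)^j}{j!}\,(\Delta_z^j\log F_a)(0,s)\ \in\mathbb R[[t,s]].\tag{2}$$
The loss curve gives only the diagonal $\hat C_X(s,s)$, and the series need not converge. Three questions arise.

- Does the diagonal determine the series in both variables?
- Can individual functions be recovered from a Gaussian average of their logarithms?
- Do the recovered functions determine the dataset?

In the variables $e^t-1$ and $e^s-1$, the series (2) converges $\ell$-adically. At roots of unity it becomes a finite sum of logarithms. Galois conjugation of the coefficients of this sum changes $t$ and keeps $s$ fixed, which answers the first question. An orthogonality relation over finite fields answers the second up to factorization. Convex geometry handles the third.

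### 4.2 Equal Loss Curves Come from Equal Factors

**Theorem 1.** *For finite $X$ and $Y$ in $\mathbb R^d$, the following are equivalent.*

*(a) $\operatorname{mmse}_X(s)-\operatorname{mmse}_Y(s)=O(s^n)$ as $s\downarrow0$, for every $n$.*

*(b) $\operatorname{mmse}_X=\operatorname{mmse}_Y$ on $(0,\infty)$.*

*(c) $C_X=C_Y$ on $[0,\infty)^2$.*

*(d) $X$ and $Y$ are matched.*

*Proof.* See Appendix C. ∎

### 4.3 The Loss Curve Determines the Dataset

**Theorem 2.** *Let $X$ be finite, with arbitrary weights. Suppose that its support satisfies at least one of the following conditions.*

*(i) Among its points on the boundary of its smallest enclosing ball, no four lie on a circle.*

*(ii) Some pair of its points at maximal distance lies on a sphere that has all the other points strictly inside, or all of them strictly outside.*

*(iii) It is contained in $\{0,1\}^d$.*

*Then every bounded $Y$ with $\operatorname{mmse}_Y=\operatorname{mmse}_X$ is a copy of $X$.*

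*Proof.* See Appendix D. ∎

## 5 Discussions

### 5.1 Observations on the Theorems

**Datasets covered.** Condition (i) holds almost surely for an i.i.d. sample of any size from a density on $\mathbb R^d$. The same is true for a density on the unit sphere when $d\ge3$. The condition also holds for every affinely independent set and every subset of a line. It puts no restriction on the points inside the enclosing ball.

**Symmetric datasets.** Repeated distances are allowed. Given a graph on $n$ vertices with adjacency matrix $A$, take the uniform distribution on $n$ vectors with Gram matrix $I+A/(2n)$. The vectors are linearly independent, so (i) applies. Two graphs on $n$ vertices therefore give the same loss curve exactly when they are isomorphic.

**High noise suffices.** Fix the dimension and the two support sizes. Condition (a) is then a system of polynomial equations in the atoms and weights. By Hilbert's basis theorem, finitely many coefficients at $s=0$ decide whether the entire curves agree.

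### 5.2 Comparison with Previous Results

| Result | Dimension | Distributions identified |
|---|---|---|
| Ledoux (2016) | $1$ | moment-determinate, with non-negative cumulants |
| Mansanarez et al. (2023) | $1$ | symmetric and moment-determinate, with conditions on cumulants |
| Lara Benitez (2026) | $1$ | finite |
| Theorem 2 | any | finite, satisfying (i), (ii) or (iii) |

### 5.3 Limitations

Theorem 1 has no exceptional cases, but Theorem 2 does. We do not know whether two matched distributions, neither satisfying any of (i)–(iii), can fail to be copies of each other. Theorem 1 reduces this to a question about factoring exponential polynomials. Our results concern exact equality of curves. They give no stability estimate and no efficient reconstruction algorithm.

## 6 Conclusions

We characterized when two finite datasets have the same optimal denoising loss at all noise levels. For datasets in general position and for binary datasets, in any dimension, this happens only when they differ by an isometry. The remaining degenerate configurations and the stability of the reconstruction are open.

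# Appendix

## A Notation Table

| Symbol | Meaning |
|---|---|
| $\ell$ | an odd prime |
| $T,\ S$ | the formal variables $e^t-1$ and $e^s-1$ |
| $\log_\ell$ | the $\ell$-adic logarithm |
| $N(P)$ | the Newton polytope of $P\in\mathcal E$, that is, the convex hull of its exponents |
| $v_g(P)$ | the multiplicity of a prime element $g$ in $P$ |

Over fields other than $\mathbb R$, $|k|^2$ means $k\cdot k$. The *initial form* of $P\in\mathcal E$ for a linear functional is the sum of the terms whose exponents maximize that functional. We use three standard facts.

**(E1)** Any finite subset of $\mathcal E$ lies in a ring of Laurent polynomials, which has unique factorization. Hence, if $h\mid P_1\cdots P_n$, then $h=h_1\cdots h_n$ with $h_i\mid P_i$. In particular, irreducible elements are prime. The units are the single terms.

**(E2)** Initial forms are multiplicative, and $N(PQ)=N(P)+N(Q)$.

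**(E3)** We have $M_{UX+v}(z,s)=e^{v\cdot z-s|v|^2/2}M_X(U^{\top}(z-sv),s)$. Moving all distributions by one isometry therefore preserves divisibility and irreducibility.

## B Lemmata

**Lemma 1.** *For finite $X$, the function $C_X(s,s)$ has asymptotic expansion $\hat C_X(s,s)$ as $s\downarrow0$. The coefficients of $\hat C_X$ are polynomials over $\mathbb Q$ in the atoms and weights. Its constant term is zero and its linear part is $(t/2-s)\,\mathbb E|X-\mathbb EX|^2$.*

*Proof.* Each derivative of $\log F_a$ of positive order is, up to sign, a cumulant of a distribution on the finite set of exponents. It is therefore bounded on $\mathbb R^{d+1}$. So the Taylor polynomial of degree $2n-1$, evaluated at $(\sqrt s\,Z,s)$, has expected error $O(s^n)$.

For a polynomial $P$ we have $\mathbb EP(\sqrt t\,Z)=\sum_j(t/2)^j\Delta^jP(0)/j!$. This gives the expansion. The other claims follow from $F_a(0,0)=1$ and differentiation. ∎

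The next lemma evaluates a formal Gaussian integral at roots of unity. This device is used for perturbative invariants in quantum topology; see Rozansky (1998). For a root of unity $\eta$ of order $\ell^m$, put
$$\langle\varphi\rangle_\eta=\frac{\sum_y\eta^{-y\cdot y/2}\,\varphi(y)}{\sum_y\eta^{-y\cdot y/2}},\qquad y\in(\mathbb Z/\ell^m)^d .$$
The denominator is a nonzero Gauss sum. Completing the square gives $\langle\eta^{k\cdot y}\rangle_\eta=\eta^{k\cdot k/2}$.

**Lemma 2.** *Take finitely many atoms in $\mathbb Z_\ell^d$ and weights in $\mathbb Z_\ell$ with sum one. Regard (2) as a series $\hat C\in\mathbb Q_\ell[[T,S]]$.*

*(a) $\hat C$ converges for $|T|_\ell,|S|_\ell<1$, and $\partial_t\hat C,\ \partial_s\hat C\in\mathbb Z_\ell[[T,S]]$.*

*(b) Let $\zeta$ have order $\ell^m$, and let $u$ be a positive integer prime to $\ell$. Then*
$$\hat C\big|_{T=\zeta^u-1,\ S=\zeta-1}=\sum_ap_a\langle\log_\ell\beta_{a,y}\rangle_{\zeta^{1/u}},\qquad \beta_{a,y}=\sum_bp_b\,\zeta^{(b-a)\cdot y-|b-a|^2/2}.$$

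*(c) Let $\omega$ have order $\ell$. Then, as power series in $s$,*
$$\partial_s\hat C\big|_{T=\omega-1}=\sum_ap_a\Big\langle\frac{\partial_sF_{a,y}}{F_{a,y}}\Big\rangle_\omega,\qquad F_{a,y}(s)=\sum_bp_b\,\omega^{(b-a)\cdot y}e^{-s|b-a|^2/2}.$$

*Proof.* Let $\mathcal R$ be the ring of formal finite sums of terms $c\,e^{k\cdot z-\lambda s}$, with $c,\lambda\in\mathbb Z_\ell$ and $k\in\mathbb Z_\ell^d$. It is closed under $\partial_s$ and each $\partial_{z_i}$. Define a linear map $\mathbb G:\mathcal R\to\mathbb Z_\ell[[T,S]]$ by
$$\mathbb G(e^{k\cdot z-\lambda s})=(1+T)^{k\cdot k/2}(1+S)^{-\lambda}.$$
In the variables $t,s$ this reads $\mathbb G(P)=\sum_j(t/2)^j\Delta^jP(0,s)/j!$.

Put $G_a=F_a-1$. The Taylor series of $G_a^n$ has order at least $n$, so $\mathbb G(G_a^n)$ has order at least $n/2$. Expanding the logarithm gives
$$\hat C=\sum_ap_a\sum_{n\ge1}\frac{(-1)^{n-1}}n\,\mathbb G(G_a^n).\tag{3}$$
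On the bidisc of radius $\rho<1$, the $n$-th term has Gauss norm at most $n\rho^{n/2}$. Hence (3) converges there and can be evaluated term by term.

Next,
$$\partial_s\frac{\mathbb G(G_a^n)}n=\mathbb G(G_a^{n-1}\partial_sG_a),\qquad 
\partial_t\frac{\mathbb G(G_a^n)}n=\frac12\sum_i\mathbb G\big(\partial_{z_i}(G_a^{n-1}\partial_{z_i}G_a)\big).$$
Both right sides lie in $\mathbb Z_\ell[[T,S]]$. This proves (a).

For (b), note that $\langle\zeta^{k\cdot y}\rangle_{\zeta^{1/u}}=\zeta^{u\,k\cdot k/2}$. So the value of $\mathbb G(P)$ at the given point is obtained by applying the ring homomorphism $e^{k\cdot z-\lambda s}\mapsto\zeta^{k\cdot y-\lambda}$ and then $\langle\cdot\rangle_{\zeta^{1/u}}$. The homomorphism sends $G_a$ to $\beta_{a,y}-1$, and $|\beta_{a,y}-1|_\ell<1$. Summing (3) gives (b).

For (c), use the homomorphism $e^{k\cdot z-\lambda s}\mapsto\omega^{k\cdot y}(1+S)^{-\lambda}$ in the same way. It sends $G_a$ to $F_{a,y}-1$, which lies in the maximal ideal of the complete local ring $\mathbb Z_\ell[\omega][[S]]$. The $s$-derivative of (3) becomes a convergent geometric series, with the stated sum. ∎

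**Lemma 3.** *Let $H\in\mathbb Q_\ell[[S]]$ have derivative $H'\in\mathbb Z_\ell[[S]]$. Suppose that $H(\zeta-1)=0$ for every root of unity $\zeta$ of $\ell$-power order, including $\zeta=1$. Then $H$ is a constant multiple of $\log(1+S)$.*

*Proof.* The $j$-th coefficient of $H$ has absolute value at most $|1/j|_\ell$. So $H$ converges on the open unit disc, and its Gauss norm at each radius $\rho<1$ is at most that of $\log(1+S)$.

The zeros of $\log(1+S)$ in the disc are the points $\zeta-1$, and they are simple. Thus $B=H/\log(1+S)$ converges on the disc. Gauss norms are multiplicative, so $B$ has norm at most one at each radius. Hence $B\in\mathbb Z_\ell[[S]]$, and
$$B'\log(1+S)=H'-\frac B{1+S}\in\mathbb Z_\ell[[S]].$$
By Weierstrass preparation, a nonzero element of $\mathbb Z_\ell[[S]]$ has finitely many zeros in the disc. The left side has infinitely many, so $B'=0$. ∎

The next two lemmata need some definitions. Fix a finitely generated subgroup $\Lambda\subset\mathbb R$ and a basis of it. For a field $\Bbbk$ of characteristic zero, the finite sums $\sum_{\lambda\in\Lambda}c_\lambda e^{-\lambda s}$ form a Laurent polynomial ring $\Bbbk[\Lambda]$.

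Let $\deg P$ be the sum, over the variables of this ring, of the largest minus the smallest power occurring in $P$. It is additive under products and positive on non-units. For nonzero $P,P'$ put
$$\mu(P,P')=\sum_gv_g(P)\,v_g(P')\deg g,$$
where $g$ runs over primes up to units. The pairing $\mu$ is additive under products in each argument. It is unchanged by extending $\Bbbk$, because primes stay squarefree and distinct primes stay coprime.

Let $\mathbb K$ be the fraction field of the ring of exponential sums in $z$ alone. Call $f\in\mathcal E$ a *basic factor* if it has the form $1+(\text{terms with }\lambda\in\Lambda,\ \lambda>0)$ and is irreducible in $\mathbb K[\Lambda]$.

For basic factors $f,f'$, let $\operatorname{Iso}(f,f')$ be the set of bijections from the terms of $f$ to those of $f'$ that preserve coefficients, values of $\lambda$, and inner products of frequencies. It is nonempty exactly when $f(z,s)=f'(Uz,s)$ for some $U\in O(d)$. In that case we call $f$ and $f'$ *equivalent*, and $|\operatorname{Iso}(f,f')|=|\operatorname{Iso}(f,f)|$.

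**Lemma 4.** *If $\Lambda$ contains every $|b-a|^2/2$, then $F_a/p_a$ is a finite product of basic factors.*

*Proof.* Factor $F_a/p_a$ in $\mathbb K[\Lambda]$. The coefficients of the factors lie in the fraction field of one Laurent polynomial ring of exponential sums in $z$. The part of $F_a/p_a$ with the smallest $\lambda$ is $1$, so $F_a/p_a$ is primitive over that ring. By Gauss's lemma, the factors can be taken in $\mathcal E$.

Their parts with smallest $\lambda$ have product $1$, so these parts are units. Divide each factor by its own such part. ∎

Suppose that a subfield of $\mathbb C$ is embedded in $\mathbb Q_\ell$, and that the frequencies of $f$ are sent into $\mathbb Z_\ell^d$. Put $\omega=e^{2\pi i/\ell}$. For $y\in\mathbb F_\ell^d$, define $f_y\in\mathbb C[\Lambda]$ by replacing each $e^{k\cdot z}$ with $\omega^{k\cdot y}$. This substitution respects products.

Step 1 below is an elementary prime-order form of the principle that torsion points on a subvariety of a torus lie in finitely many cosets contained in it (Laurent, 1984).

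**Lemma 5.** *For basic factors $f,f'$ there is a finite set $\Omega\subset\mathbb C\setminus\{0\}$ with the following property. Let $\ell$ be large, and let a subfield $K\subset\mathbb C$ containing $\Omega$ be embedded in $\mathbb Q_\ell$ so that $\Omega$ consists of units. Then*
$$\ell^{-d}\sum_{y,y'\in\mathbb F_\ell^d}\omega^{(y\cdot y-y'\cdot y')/2}\,\mu(f_y,f'_{y'})=\deg f\cdot|\operatorname{Iso}(f,f')|+O(\ell^{-1/2}).$$
*The implied constant depends only on $f$ and $f'$.*

*Proof.* **Step 1: the pairing depends on finitely many linear conditions.** Consider Laurent polynomials with constant term one and with support in a fixed finite set. Their factors have bounded degree. So $\mu$ is bounded, and over algebraically closed fields each statement $\mu(P,P')=j$ is a first-order condition on the coefficients. By quantifier elimination, there are finitely many integer polynomials in the coefficients whose pattern of vanishing determines $\mu$, over every field of characteristic zero.

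Insert the coefficients of $f(z,\cdot)$ and $f'(z',\cdot)$ into these polynomials. We obtain exponential sums
$$E_i(z,z')=\sum_{\kappa\in\Sigma}c_{i\kappa}\,e^{\kappa\cdot(z,z')},$$
with $\Sigma\subset\mathbb R^{2d}$ finite. Let $\mathcal H$ consist of the differences of elements of $\Sigma$ and the vectors $(k,-k')$, where $k$ and $k'$ are frequencies of $f$ and $f'$. View these vectors as linear forms. Let $\mathcal L$ be the finite family of subspaces of $\mathbb R^{2d}$ cut out by subsets of $\mathcal H$.

For $L\in\mathcal L$, restrict $f(z,s)$ and $f'(z',s)$ to $(z,z')\in L$. Let $\mu_L$ be the pairing of the restrictions, over the fraction field of exponential sums on $L$.

Let $B$ be the symmetric bilinear form with $B((y,y'),(y,y'))=y\cdot y-y'\cdot y'$. For each $\beta\in\operatorname{Iso}(f,f')$, choose $U_\beta\in O(d)$ that sends the frequency of each term to the frequency of its image. Let $\Omega$ consist of the nonzero numbers among:

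- the coefficients of $f$ and $f'$, and the coordinates of their frequencies;
- the entries of the matrices $U_\beta$;
- the minors of the matrix with rows $\mathcal H$;
- the values $B(h,h')$ for $h,h'\in\mathcal H$.

Reduction modulo $\ell$ then preserves the rank of every subset of $\mathcal H$. So each $L\in\mathcal L$ has a well-defined reduction $\bar L\subset\mathbb F_\ell^{2d}$.

For $x=(y,y')$, let $L(x)$ be cut out by the forms in $\mathcal H$ whose reductions vanish at $x$. By preservation of rank, no other form in $\mathcal H$ vanishes on $L(x)$.

The $\ell$-th cyclotomic polynomial is irreducible over $\mathbb Q_\ell$, hence over $K$. So any $\ell-1$ distinct powers of $\omega$ are linearly independent over $K$. If $\ell>|\Sigma|$, it follows that $\sum_\kappa c_{i\kappa}\omega^{\kappa\cdot x}=0$ exactly when the coefficients sum to zero on each level set of $\kappa\mapsto\kappa\cdot x\in\mathbb F_\ell$. This is also the condition for $E_i$ to vanish identically on $L(x)$. Therefore $\mu(f_y,f'_{y'})=\mu_{L(x)}$.

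Define numbers $c_L$ recursively by $\mu_L=\sum_{L'\supseteq L}c_{L'}$. They do not depend on $\ell$, and
$$\mu(f_y,f'_{y'})=\sum_{L\in\mathcal L}c_L\,\mathbf 1[(y,y')\in\bar L].\tag{4}$$

**Step 2: balanced subspaces.** Call $L$ *balanced* if $B(h,h')=0$ for all linear forms $h,h'$ that vanish on $L$. A subspace containing a balanced one is balanced. A balanced $L$ projects onto both copies of $\mathbb R^d$, since a form $(k,0)$ or $(0,k)$ vanishing on it has $|k|^2=0$.

Let $L$ be balanced. The dual space of $L$ is the direct sum of the frequencies in $z$ and a complement. Any factorization of $f|_L$ thus takes place over a purely transcendental extension of $\mathbb K$. So $f|_L$ is irreducible, and likewise $f'|_L$. Both have lowest part $1$. Hence $\mu_L=\deg f$ if $f|_L=f'|_L$, and $\mu_L=0$ otherwise.

Distinct terms of $f$ stay distinct on $L$, as do those of $f'$. So $f|_L=f'|_L$ means that there is a bijection $\beta$ of terms, necessarily unique, that preserves coefficients and $\lambda$ and satisfies
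$$L\subseteq L_\beta:=\{(z,z'):k\cdot z=k'\cdot z'\text{ for all frequencies }k,k'\text{ paired by }\beta\}.$$
The subspace $L_\beta$ is balanced exactly when $\beta\in\operatorname{Iso}(f,f')$. For every balanced $L$ we thus have
$$\mu_L=\deg f\cdot\#\{\beta\in\operatorname{Iso}(f,f'):L\subseteq L_\beta\}.$$
The recursion for $c_L$ involves only subspaces containing $L$, all of which are balanced. It gives
$$c_L=\deg f\cdot\#\{\beta\in\operatorname{Iso}(f,f'):L_\beta=L\}.$$

**Step 3: Gauss sums.** Put $\Gamma_L=\sum_{x\in\bar L}\omega^{B(x,x)/2}$, and take orthogonal complements with respect to $B$. If $L$ is not balanced, the choice of $\Omega$ gives $\bar L^\perp\not\subseteq\bar L$. Then
$$|\Gamma_L|^2\le|\bar L|\,|\bar L\cap\bar L^\perp|\le\ell^{2d-1}.$$

The subspace $\bar L_\beta$ contains the graph $W$ of the reduction of $U_\beta$, and $W^\perp=W$. Averaging the sum over translations by $W$ removes every $x\notin W$. So $\Gamma_{L_\beta}=|W|=\ell^d$. Inserting these evaluations into (4) proves the lemma. ∎

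The proof of the next lemma uses Newton polytopes as in Gao (2001) and chains of triangles as in Shephard (1963).

**Lemma 6.** *Suppose that $X$ satisfies (i) and has at least three atoms on the boundary of its smallest enclosing ball. Then $M_X$ is irreducible in $\mathcal E$.*

*Proof.* Center the ball at the origin. Let $A$ be the set of atoms on its boundary, so that $0\in\operatorname{conv}A$. Put $P=\sum_{a\in A}p_ae^{a\cdot z}$. The polytope $N(P)$ has dimension at least two. All its two-dimensional faces are triangles, because the vertices of such a face lie on a circle.

A trinomial with non-collinear exponents is irreducible in $\mathcal E$. Indeed, a factorization would take place in a Laurent ring where the trinomial is a unit times $1+c_1x_1^n+c_2x_2^n$, and this polynomial is irreducible.

Suppose $P=gh$. Each face of $N(P)$ is uniquely a sum of a face of $N(g)$ and a face of $N(h)$. By (E2), for each triangle one of these two faces is a point. Assign the triangle and its edges to the other factor. Triangles that share an edge receive the same assignment.

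Any two edges of a polytope are joined by a chain of two-dimensional faces in which consecutive faces share an edge. So one factor, say $g$, receives all the edges. Adjacent vertices of $N(P)$ then use the same vertex of $N(h)$. Hence $N(h)$ is a point, and $P$ is irreducible.

Now suppose $M_X=gh$. The initial form of $M_X$ for the functional $\lambda$ is a unit times $P$. So one factor, say $h$, has as initial form a single term, with exponent $(k_0,\lambda_0)$.

For $a\in A$, the functional $(k,\lambda)\mapsto a\cdot k$ has a unique maximizer on $N(M_X)$. This maximizer lies in the face where $\lambda$ is largest. Therefore the unique maximizer on $N(h)$ is $(k_0,\lambda_0)$. Any other exponent $(k,\lambda)$ of $h$ would satisfy $a\cdot(k-k_0)<0$ for all $a\in A$, contradicting $0\in\operatorname{conv}A$. Thus $h$ is a unit. ∎

**Lemma 7.** *Let $r>0$ and $\operatorname{Im}\xi=\pi/(2r)$. Let $\nu$ be a finitely supported real measure such that $M_\nu$ vanishes identically on $\{z_1=\xi\}$. Then the atoms of $\nu$ come in pairs $(\pm\rho,v)\in\mathbb R\times\mathbb R^{d-1}$, with $\rho$ a positive integer multiple of $r$.*

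*Proof.* Group the atoms by their norm and their last $d-1$ coordinates. By linear independence of exponentials, the terms of each group sum to zero at $z_1=\xi$. A single term cannot vanish, so each group is a pair $(\pm\rho,v)$ with $\rho>0$. The weights are real, so $e^{2\rho\xi}$ is real. Hence $\rho/r$ is an integer. ∎

**Lemma 8.** *If $X$ is finite, $Y$ is bounded, and their loss curves agree, then $Y$ is finite.*

*Proof.* Decoding to the nearest atom gives $\operatorname{mmse}_X(s)\le Ce^{-cs}$ for some $C,c>0$. Let $\phi$ be the density of $Z$, let $q$ be the density of $\sqrt s\,Y+Z$, and let $Y_1,Y_2$ be independent with the law of $Y$. Since $q\le(2\pi)^{-d/2}$,
$$\operatorname{mmse}_Y(s)=\frac12\,\mathbb E\Big[|Y_1-Y_2|^2\!\int\frac{\phi(x-\sqrt sY_1)\phi(x-\sqrt sY_2)}{q(x)}dx\Big]\ge2^{-1-d/2}\,\mathbb E\big[|Y_1-Y_2|^2e^{-s|Y_1-Y_2|^2/4}\big].$$
Letting $s\to\infty$ shows that distinct points of the support of $Y$ are at least $2\sqrt c$ apart. A bounded set with this property is finite. ∎

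## C Proof of Theorem 1

Equation (1) gives (c)⇒(b), and (b)⇒(a) is immediate.

**(d)⇒(c).** For real $(z,s)$ we have $F_a/p_a\ge1$, and each of its factors grows at most exponentially in $z$. Hence $\big|\log|f_i(z,s)|\big|=O(1+|z|)$ for fixed $s$, for every $f_i$ that occurs. The expectation of $\log|f_i(\sqrt t\,UZ,s)|$ is therefore finite, and it does not depend on $U$. By matching, $C_X-C_Y$ is constant. It vanishes at $(0,0)$.

It remains to prove (a)⇒(d). By (1) and Lemma 1, condition (a) gives $\hat C_X(s,s)=\hat C_Y(s,s)$.

**Step 1: $\hat C_X=\hat C_Y$ in both variables.** Fix $d$ and the two numbers of atoms. The hypothesis, together with the normalization of the weights, is a system of polynomial equations over $\mathbb Q$. So is the conclusion. By the Nullstellensatz, it suffices to prove the implication when all coordinates and weights are algebraic numbers. This step uses neither reality nor positivity.

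Let $K$ be a number field containing these numbers. By the embedding theorem, choose $K\subset\mathbb Q_\ell$ so that they all lie in $\mathbb Z_\ell$. For a positive integer $u$ prime to $\ell$, put
$$H_u=\hat C_X(us,s)-\hat C_Y(us,s)\in\mathbb Q_\ell[[S]].$$
We know that $H_1=0$.

Let $\zeta$ have order $\ell^m$. The cyclotomic polynomial is irreducible over $\mathbb Q_\ell$, so $K(\zeta)$ has an automorphism $\sigma_u$ that fixes $K$ and sends $\zeta$ to $\zeta^{1/u}$. List the numbers $\beta_{a,y}$ of Lemma 2(b), for both datasets, as $\beta_j$. They are algebraic and do not depend on $u$. That lemma gives $\alpha_j\in K(\zeta)$, also independent of $u$, with
$$H_u(\zeta-1)=\sum_j\sigma_u(\alpha_j)\log_\ell\beta_j .$$

We now conjugate a linear relation among logarithms, as in Baker et al. (1973). Choose among the $\log_\ell\beta_j$ a $\mathbb Q$-basis $\theta_1,\dots,\theta_n$ of their span, and write $\log_\ell\beta_j=\sum_ir_{ji}\theta_i$ with $r_{ji}\in\mathbb Q$. Since $H_1(\zeta-1)=0$, the Baker–Brumer theorem gives $\sum_j\alpha_jr_{ji}=0$ for every $i$. Applying $\sigma_u$ to these equations shows that $H_u(\zeta-1)=0$.

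This holds for every such $\zeta$, and $H_u(0)=0$. By Lemma 2(a), the derivative of $H_u$ lies in $\mathbb Z_\ell[[S]]$. Lemma 3 shows that $H_u$ is a constant multiple of $\log(1+S)=s$.

Each homogeneous part of $\hat C_X-\hat C_Y$ of degree at least two therefore vanishes on infinitely many lines $t=us$. So it is zero. By the formula in Lemma 1, the linear part is determined by its diagonal, and it is zero too.

**Step 2: an identity between multiplicities.** Return to the given real datasets. Let $\Lambda$ be generated by all half squared distances within $X$ and within $Y$. By Lemma 4, write every $F_a/p_a$ as a product of basic factors.

Let $\Omega$ contain the sets of Lemma 5 for all pairs of these factors, together with the weights and the nonzero coordinates of the atoms. Apply the embedding theorem to $K=\mathbb Q(\Omega)$, and take one of the resulting large primes $\ell$.

Step 1 and Lemma 2(c) show that
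$$\sum_ap_a\sum_{y'\in\mathbb F_\ell^d}\omega^{-y'\cdot y'/2}\,\frac{\partial_sF_{a,y'}}{F_{a,y'}}\tag{5}$$
is the same for $X$ and $Y$. The coefficients of these power series lie in $K(\omega)$. As the cyclotomic polynomial is irreducible over $K$, we may identify $\omega$ with $e^{2\pi i/\ell}$. Clearing denominators and using linear independence of exponentials, we get equality in the fraction field of $\mathbb C[\Lambda]$.

A prime $g$ of $\mathbb C[\Lambda]$ does not divide $\partial_sg$. Otherwise, comparing largest and smallest exponents would show that the quotient is constant, and $g$ would be a single term.

Expand (5) as a constant plus a linear combination of the functions $\partial_sg/g$. Among these, only $\partial_sg/g$ has a pole along $g$. So, for every prime $g$, the number
$$\sum_ap_a\sum_{y'}\omega^{-y'\cdot y'/2}\,v_g(F_{a,y'})\tag{6}$$
is the same for $X$ and $Y$.

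**Step 3: counting factors.** Let $f$ be any of the basic factors. Multiply (6) by $\ell^{-d}\omega^{y\cdot y/2}v_g(f_y)\deg g$, and sum over $g$ and $y$. By additivity of $\mu$ and Lemma 5, the result for $X$ is
$$\deg f\cdot|\operatorname{Iso}(f,f)|\cdot n_X(f)+O(\ell^{-1/2}).$$
Here $n_X(f)$ is the expected number of basic factors of $F_a/p_a$ equivalent to $f$, for $a\sim X$. The same formula holds for $Y$.

Letting $\ell\to\infty$ through the available primes gives $n_X(f)=n_Y(f)$. Choosing one $f_i$ from each equivalence class shows that $X$ and $Y$ are matched. ∎

## D Proof of Theorem 2

By Lemma 8, $Y$ is finite. By Theorem 1, $X$ and $Y$ are matched. If $X$ is constant, then both curves vanish and $Y$ is constant, so assume it is not.

**A consequence of matching.** Let $X'$ be a copy of $X$ and let $a$ be an atom of $X'$. Then
$$M_{X'}\ \text{ divides }\ M_{Y_1}\cdots M_{Y_n}\ \text{ for some copies }Y_i\text{ of }Y\text{, each having }a\text{ as an atom.}\tag{7}$$
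To see this, use (E3) to assume $a=0$, so that $M_{X'}=F_a$. By matching, each factor of $F_a$ divides $M_{Y-b}(Uz,s)=M_{U^\top(Y-b)}(z,s)$ for some atom $b$ of $Y$ and some $U\in O(d)$. The copy $U^\top(Y-b)$ has an atom at the origin. Statement (7) also holds with $X$ and $Y$ exchanged.

**Case (ii).** Let $2r$ be the diameter of the support of $X$. Move $X$ so that the given sphere is centered at the origin and the given pair is $(\pm r,v_0)$, with weights $p_\pm$. Put
$$\xi=\frac{\log(p_-/p_+)+i\pi}{2r}.\tag{8}$$
Take initial forms for the functional $\lambda$ if the other points are inside the sphere, and for $-\lambda$ if they are outside.

Call a nonzero element of $\mathcal E$ *special* if its initial form vanishes identically on $\{z_1=\xi\}$. Then $M_X$ is special, and a product is special exactly when one of its factors is. The initial form of $M_\nu$ is the function $M$ of the restriction of $\nu$ to a sphere. So Lemma 7 gives, for real $\nu$:

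$(*)$ If $M_\nu$ is special, then $\nu$ has two atoms $(\pm\rho,v)$ with $\rho\ge r$.

In particular, a copy $X'$ of $X$ with special $M_{X'}$ contains a pair $(\pm r,v)$. Since its diameter is $2r$, its only atom with first coordinate at least $r$ is $(r,v)$.

By (7), some copy $Y'$ of $Y$ has special $M_{Y'}$. Start with $h=M_{Y'}$, and visit the atoms $b$ of $Y'$ in turn. By (7) and (E1), $h$ has a special divisor that divides $M_{X_b}$ for some copy $X_b$ of $X$ with atom $b$. Replace $h$ by that divisor. At the end, one special $h$ divides $M_{Y'}$ and every $M_{X_b}$.

Consider
$$\nu=\operatorname{law}(Y')-\sum_{b:\ b_1\ge r}c_b\operatorname{law}(X_b),\qquad c_b=\frac{\mathbb P(Y'=b)}{\mathbb P(X_b=b)}>0 .$$
This measure has no atom with first coordinate at least $r$, and $h\mid M_\nu$. By $(*)$, $\nu=0$. So $Y'$ is a mixture of copies of $X$.

By (1), $Y'+Z$ and all the $X_b+Z$ have the same differential entropy. Differential entropy is strictly concave, so all components of the mixture coincide. Thus $Y'$ is a copy of $X$.

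**Split distributions.** Call $X$ *split* if there are mutually orthogonal subspaces $V_1,\dots,V_n$ such that:

- the projections $X_j$ of $X$ onto $V_j$ are independent;
- the projection onto the orthogonal complement of $\sum_jV_j$ is constant;
- $V_j$ is spanned by the differences of atoms of $X_j$;
- each $X_j$ has two atoms or has irreducible $M_{X_j}$.

Then $M_X$ is a unit times $\prod_jM_{X_j}$, and copies of $X$ are split. We prove the conclusion of the theorem for split $X$ by induction on $n$. The case $n=0$ is the constant case.

It suffices to find a component, say $X_1$, and a copy $Y'$ of $Y$ whose projections onto $V_1$ and $V_1^\perp$ are independent, the first with the law of $X_1$. Loss curves add over independent orthogonal components. The induction hypothesis then applies to the projections of $X$ and $Y'$ onto $V_1^\perp$.

*Suppose that $h=M_{X_1}$ is irreducible.* By (7) and (E1), $h\mid M_{Y'}$ for some copy $Y'$ of $Y$. For the same reason, each atom $b$ of $Y'$ belongs to a copy $X_b$ of $X$ with $h\mid M_{X_b}$. So $h\mid M_W$ for a component $W$ of $X_b$.

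Binomials are reducible in $\mathcal E$, so $h$ has at least three exponents. They lie on a paraboloid and are not collinear. By (E2), $W$ has more than two atoms. Hence $M_W$ is irreducible and equals a unit times $h$.

The atoms of $W$ are then those of $X_1$ translated by some vector $v$. The subspace of $W$ is therefore $V_1$, and $v\in V_1$. Comparing values of $\lambda$ shows that $a\cdot v$ is constant over the atoms $a$ of $X_1$, so $v=0$. Thus every atom $b$ of $Y'$ projects onto an atom of $X_1$.

Write
$$M_{Y'}=\sum_{u\in V_1^\perp}e^{u\cdot z-s|u|^2/2}M_{\nu_u},$$
where the slices $\nu_u$ are measures on $V_1$. The frequencies of $h$ lie in $V_1$, so $h$ divides each $M_{\nu_u}$. Also $N(M_{\nu_u})\subseteq N(h)$. By (E2) each quotient is a constant. All slices are thus proportional to the law of $X_1$, as required.

*Suppose instead that every component has two atoms.* Let $X_1$ be a component of largest diameter $2r$. Move $X$ so that $X_1$ has atoms $(\pm r,0)$, with weights $p_\pm$, and define $\xi$ by (8). The elements of $\mathcal E$ that vanish on $\{z_1=\xi\}$ form a prime ideal containing $M_X$.

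By (7), this ideal contains $M_{Y'}$ for some copy $Y'$ of $Y$. For each atom $b$ of $Y'$, it then contains $M_W$ for a component $W$ of a copy of $X$ with atom $b$. By Lemma 7 and maximality of $r$, this component lies along the first axis and has atoms $\pm r$. Hence $b_1=\pm r$.

The vanishing of $M_{Y'}$ on $\{z_1=\xi\}$ now says that every slice of $Y'$ parallel to the first axis has weights in the ratio $p_+:p_-$. This completes the induction.

**Case (i).** If exactly two atoms lie on the boundary of the smallest enclosing ball, they are antipodal and (ii) holds. If there are at least three, $M_X$ is irreducible by Lemma 6, and $X$ is split with one component.

**Case (iii).** We show that $X$ is split. Let $P(x)=\sum_ap_a\prod_ix_i^{a_i}$. After the cube is centered at the origin, all its vertices have the same norm. So $M_X$ becomes a unit times $P(e^{z_1},\dots,e^{z_d})$.

The polynomial $P$ has degree at most one in each variable. Its irreducible factors in $\mathbb C[x]$ therefore use disjoint sets of variables, which correspond to independent blocks of coordinates. A factor with one term gives a constant block, and a factor with two terms gives a block with two atoms.

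It remains to show that an irreducible factor $Q$ with at least three terms stays irreducible in $\mathcal E$. For this it suffices to show that $Q(x_1^n,\dots,x_d^n)$ is an irreducible Laurent polynomial for every $n$.

Choose a variable of $Q$, say $x_1$, and write $Q=A+x_1B$. Here $A$ and $B$ are coprime, and they are squarefree because they have degree at most one in each variable. At least one of them is not a monomial. The map $x\mapsto x^n$ is an unramified covering of the complex torus. So $A(x^n)$ and $B(x^n)$ are coprime and squarefree Laurent polynomials, and one of them is not a unit.

Apply Eisenstein's criterion at a prime factor of that non-unit, to $A(x^n)+x_1^nB(x^n)$ or to its reversal in $x_1$. Together with Gauss's lemma, this gives irreducibility. Hence $X$ is split, and $Y$ is a copy of $X$. ∎
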